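\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Optimal private density estimation for functional data corrupted by almost Wiener noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional data can be privatised by adding a Wiener process to each curve. The released curves then have a Wiener density. Delaigle and Meister showed that, under covariance decay of order $\exp(-Cm^\gamma)$ with $0<\gamma<1$, this density cannot be estimated from the released curves with a mean integrated squared error below $n^{-1/(2-\gamma)+o(1)}$. We ask whether this barrier is a price of privacy or a peculiarity of the Wiener process. For any $\eps>0$ we construct an additive noise whose density with respect to the Wiener measure lies between $1-\eps$ and $1+\eps$. Scaled by $1+\eps$, it conceals every pair of curves at least as well as Wiener noise does. Yet it allows the same target density to be estimated at the rate $n^{-\min\{1,1/(2-2\gamma)\}+o(1)}$. No sequentially interactive private mechanism has a better exponent, whereas Gaussian and coordinatewise mechanisms remain subject to the old barrier. We also find the best exponent when $\eps$ is a power of $n$. The barrier can be broken exactly when $\eps^2$ is polynomially larger than $n^{-\gamma/(2-\gamma)}$.
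\end{abstract}

\noindent{\small\textit{Keywords:} additive noise, convergence rates, infinite-dimensional Gaussian mixtures, local differential privacy, Wiener densities.}

\section{Introduction}\label{sec:intro}

When the records of a database are curves, the standard way of protecting them is to add a Gaussian process; see Hall et al.~(2013) and Mirshani et al.~(2019). The noise is drawn without looking at the data, and what is published is again a sample of curves. Delaigle and Meister~(2019) studied what can be learnt from such a sample. If $Y=X+\sigma W$, where $W$ is a Wiener process, then $Y$ has a density $f_Y$ with respect to the law of $\sigma W$, and $f_Y$ determines the law of $X$. Under a decay condition with index $\gamma\in(0,1)$ they estimated $f_Y$ at the rate $n^{-\gamma+o(1)}$, and they proved that no estimator improves on $n^{-1/(2-\gamma)+o(1)}$.

Since the corruption is intentional, the noise is ours to choose. Suppose that we keep the target $f_Y$, the privacy guarantee and the additive form of the release, and allow only a slight change in the law of the noise. Can the rate improve? There are reasons to expect that it cannot. A sample from $f_Y$ looks like the natural source of information about $f_Y$. Moreover, if noises are compared by their mean square at a given privacy level, Gaussian noise is asymptotically optimal in high dimension (Wei et al.,~2026).

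We show that the rate does improve, and as much as privacy permits. We multiply the Wiener measure by a factor $1+\eps S$, where $S$ is an explicit bounded oscillating function. For every $\eps>0$ the resulting noise gives the rate
\begin{equation}\label{eq:rate}
n^{-\min\{1,\,1/(2-2\gamma)\}+o(1)},
\end{equation}
and this exponent is optimal among all sequentially interactive private mechanisms, additive or not. At $\gamma=1/2$, for example, the exponent of the Delaigle--Meister estimator is $1/2$, their lower bound excludes exponents above $2/3$, and ours is $1$. Thus $f_Y$ is learnt polynomially faster from a slightly distorted sample than from a sample of $f_Y$ itself, with no loss of privacy. We then measure this instability exactly. Among noises whose Wiener density is within $n^{-\delta/2}$ of one, the best exponent is
\begin{equation}\label{eq:r}
r(\gamma,\delta)=\min\Big\{1-\frac{\delta(1-\gamma)}{\gamma}\,,\ \frac{1-\delta}{2-2\gamma}\Big\},\qquad 0<\delta\le\frac{\gamma}{2-\gamma}\,.
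\end{equation}
This decreases strictly from $r(\gamma,0)$, the exponent in \eqref{eq:rate}, to $1/(2-\gamma)$.

The closest earlier results concern scalar data or non-additive mechanisms. Duchi et al.~(2018) and Butucea et al.~(2020) found the locally private minimax rates for univariate densities. The former noted that adding Laplace noise to the observations is suboptimal, and both papers privatise basis coefficients instead. Farokhi~(2020) and Xiong et al.~(2026) study deconvolution with the Laplace noise taken as given. B{\l}asiok et al.~(2019) give general locally private algorithms for estimating a mean vector. These could be applied to the Hermite coefficients of $f_Y$, but they release randomised features rather than noisy curves. For functional data, Lin and Reimherr~(2023) propose a noise with independent Laplace coordinates, and Xue et al.~(2024) derive private minimax rates for mean functions. To our knowledge, neither the optimal private exponent for $f_Y$ nor its sensitivity to small changes of the Wiener measure has been considered.

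Section~\ref{sec:model} describes the model and the new noise, and states its privacy guarantee. Section~\ref{sec:method} constructs the estimator. Upper and lower bounds are stated in Section~\ref{sec:theory}, and all proofs are collected in Section~\ref{sec:proofs}.

\section{Model, data and applications}\label{sec:model}

\subsection{Model and data}

Fix an orthonormal basis $\{\varphi_j\}_{j\ge1}$ of $L_2([0,1])$ consisting of continuously differentiable functions. For continuous $y$ with $y(0)=0$, put
$$\zeta_j(y)=\int_0^1\varphi_j\,dy=\varphi_j(1)y(1)-\int_0^1\varphi_j'(t)y(t)\,dt .$$
If $W$ is a standard Wiener process, the $Z_j=\zeta_j(W)$ are independent $N(0,1)$ variables. The raw curves $X_1,\ldots,X_n$ are independent copies of $X\sim P_X$. We use the class ${\cal F}_X$ of Delaigle and Meister~(2019). Given $C_1,C_2,C_3>0$ and $\gamma\in(0,1)$, it consists of the laws $P_X$ with the following two properties.\\[2mm]
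{\bf Assumption 1}\\
$X$ takes values in ${\cal X}=\{x\in C^2([0,1]):x(0)=0,\ \|x'\|_2\le C_1\}$.\\[2mm]
{\bf Assumption 2}\\
$\sum_{j,j'>m}\big[E\{\zeta_j(X)\zeta_{j'}(X)\}\big]^2\le C_2\exp(-C_3m^\gamma)$ for all $m\ge1$.\\[2mm]
Fix $\sigma>0$, let $P_V$ be the law of $V=\sigma W$, and write $b_j=\zeta_j(X)/\sigma$ and $R=C_1/\sigma$. Then $|b|\le R$, where $|\cdot|$ is the Euclidean norm. By the Cameron--Martin formula, the $P_V$-density of $Y=X+V$ is
\begin{equation}\label{eq:fY}
f_Y(\sigma W)=\int\exp\Big(\sum_jb_jZ_j-|b|^2/2\Big)\,dP_X .
\end{equation}
Our target is always $f_Y$, and the risk is ${\cal R}(\hat f,f_Y)=E\int|\hat f-f_Y|^2\,dP_V$.

What varies is the released sample $T_1,\ldots,T_n$. In a (sequentially interactive) \emph{mechanism}, $T_i$ takes values in a standard Borel space and is drawn from a Markov kernel $\Pi(\cdot\mid X_i)$, which may depend on $n$, on $i$ and on $T_1,\ldots,T_{i-1}$. The mechanism is \emph{$(\alpha,\beta)$-private} if each of these kernels satisfies
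$$\Pi(B\mid x)\le e^\alpha\,\Pi(B\mid\tilde x)+\beta\qquad\text{for all Borel sets $B$ and all }x,\tilde x\in{\cal X}.$$

\subsection{Rippled Wiener noise and differential privacy}

Let ${\cal M}=\{4,4^2,4^3,\ldots\}$, $M_0\in{\cal M}$ and $\eps\in(0,1]$. Define
\begin{equation}\label{eq:S}
Q_M(y)=M^{-1/4}\sum_{j=1}^M\zeta_j(y)\zeta_{M+j}(y),\qquad
S(y)=\sum_{M\in{\cal M},\,M\ge M_0}M^{-3}\sum_{l=1}^M\sin\{lQ_M(y)\}.
\end{equation}
We have $|S|\le1/15$, and $ES(W)=0$ because each $Q_M(W)$ has a symmetric law. Hence $G=1+\eps S$ is a probability density with respect to the Wiener measure. We call a process $U$ with this density \emph{rippled Wiener noise}. It can be generated by drawing Wiener paths and discarding each with a probability of at most $2\eps/15$. The released curves are
\begin{equation}\label{eq:release}
T_i=X_i+\tau U_i,\qquad i=1,\ldots,n,
\end{equation}
where $\tau>0$ and the $U_i$'s are copies of $U$, independent of each other and of the $X_i$'s. Let $\Phi$ denote the standard normal distribution function.

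\begin{thm}\label{T:priv}
For all $x,\tilde x\in{\cal X}$ and all Borel sets $B$,
\begin{equation}\label{eq:priv}
P(x+\tau U\in B)\le\Phi\Big[\Phi^{-1}\{P(\tilde x+\tau U\in B)\}+\frac{1+\eps}{\tau}\,\|x'-\tilde x'\|_2\Big].
\end{equation}
\end{thm}

If $\tau=(1+\eps)\sigma$, the right hand side is the power of the Neyman--Pearson test of $\tilde x+\sigma W$ against $x+\sigma W$ at the same level. Thus no two curves are easier to tell apart under \eqref{eq:release} than under the Wiener mechanism. In particular \eqref{eq:release} inherits every $(\alpha,\beta)$, R\'enyi or Gaussian privacy guarantee of that mechanism; see Section~2 of Dong et al.~(2022). For general $\tau$, the Gaussian tail bound shows that \eqref{eq:release} is $(\alpha,\beta)$-private with
\begin{equation}\label{eq:ab}
\alpha=\mu^2/2+\mu\sqrt{2\log(1/\beta)},\qquad\mu=2(1+\eps)C_1/\tau .
\end{equation}

\subsection{Applications}

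The target $f_Y$ remains meaningful when the data are no longer drawn from it. If $\tilde f_Y$ corresponds to a second law $\tilde P_X$, then \eqref{eq:fY} gives
$$\int|f_Y-\tilde f_Y|^2\,dP_V=\iint\exp\big(\langle x_1',x_2'\rangle/\sigma^2\big)\,d(P_X-\tilde P_X)(x_1)\,d(P_X-\tilde P_X)(x_2).$$
Our loss is therefore a squared kernel distance between laws of the raw curves, on which different mechanisms can be compared. It is the distance used in the goodness-of-fit test of Delaigle and Meister~(2019). It also controls their plug-in classifier for Wiener-corrupted curves, whose excess error is at most the sum of the $L_2(P_V)$-errors of the two class densities. Our rates apply to that classifier when the training curves are released through \eqref{eq:release}.

\section{Methodology}\label{sec:method}

\subsection{Existing methods}

Let $H_\nu$, $\nu\in\mathbb N_0^m$, be the orthonormal Hermite polynomials for the standard Gaussian measure on $\mathbb R^m$, and let $|\nu|=\nu_1+\cdots+\nu_m$. By \eqref{eq:fY}, the coefficient of $H_\nu(Z_1,\ldots,Z_m)$ in $f_Y(\sigma W)$ is
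\begin{equation}\label{eq:coef}
\theta_\nu=E(b^\nu)/\sqrt{\nu!}\,.
\end{equation}
Dabo-Niang~(2004) and Delaigle and Meister~(2019) estimate $\theta_\nu$ by averaging $H_\nu$ over the sample. The variance of each term does not decrease with $k=|\nu|$, although the squares of all coefficients of degree $k$ add up to at most $R^{2k}/k!$. We shall use the ripples to reduce this variance by a factor of roughly $k!$.

\subsection{Finite-dimensional approximation of $f_Y$}

Throughout we take
$$m=\big\lceil(2\log n/C_3)^{1/\gamma}\big\rceil,\qquad K=\lceil\log n/\log\log n\rceil .$$
For $u\in\mathbb R^m$ let $v_k(u)=(u^\nu/\sqrt{\nu!})_{|\nu|=k}$. This vector has $d_k=\binom{m+k-1}{k}$ entries, and $|v_k(u)|^2=|u|^{2k}/k!$. The vector $\theta_k=(\theta_\nu)_{|\nu|=k}$ lies in the compact set
$$\Theta_k=\operatorname{conv}\{v_k(u):|u|\le R\}.$$
Given estimators $\hat\theta_k$, we put
\begin{equation}\label{eq:est}
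\hat f_Y(v)=1+\sum_{1\le|\nu|\le K}\hat\theta_\nu\,H_\nu\{\zeta_1(v)/\sigma,\ldots,\zeta_m(v)/\sigma\}.
\end{equation}
By Lemma~3.1 of Delaigle and Meister~(2019), the squared $L_2$-distance from $f_Y(\sigma W)$ to its conditional mean given $Z_1,\ldots,Z_m$ is at most $\sigma^{-2}e^{R^2}C_2^{1/2}\exp(-C_3m^\gamma/2)$. Parseval's identity then gives
\begin{equation}\label{eq:risk}
{\cal R}(\hat f_Y,f_Y)\le\sum_{k=1}^KE|\hat\theta_k-\theta_k|^2+\sum_{k>K}\frac{R^{2k}}{k!}+{\cal O}(n^{-1}).
\end{equation}

\subsection{Reading the coefficients from the ripples}\label{sec:read}

Let $M$ be the smallest element of ${\cal M}$ with $M\ge m^4$. For a released curve $T=X+\tau U$, put $y=T/\tau$ and $\xi=(\zeta_{M+1}(y),\ldots,\zeta_{2M}(y))$. The idea is as follows. By Assumption~2, $X$ hardly affects $\xi$, so the analyst sees this part of the noise almost exactly, and
$$Q_M(y)\approx Q_M(U)+\omega\sum_{j=1}^Mb_j\xi_j,\qquad\omega=M^{-1/4}\sigma/\tau .$$
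Under Wiener noise the first term is almost perfectly uniform modulo $2\pi$. Under rippled noise its first $M$ Fourier coefficients have modulus close to $\eps M^{-3}/2$, and $M$ is only a power of $\log n$. We can therefore deconvolve it cheaply and recover functions of the projection $\sum_jb_j\xi_j$. In effect each curve reports random Fourier features in the sense of Rahimi and Recht~(2007), and its own noise tells us the random direction.

To extract powers of the projection, write $\arcsin w=\sum_{j\ge0}a_jw^{2j+1}$, where $a_j\ge0$ and $\sum_ja_j=\pi/2$. Let $D=\lceil\log n\cdot\log\log n\rceil$ and $L=\lfloor1/(2\omega\sqrt D)\rfloor$. Define the trigonometric polynomial $g$ and the coefficients $c_{k,l}$ by
$$g(t)=\frac1{\omega L}\sum_{j=0}^{D-1}a_j\sin^{2j+1}(Lt),\qquad\frac{g(t)^k}{k!}=\sum_{l\in\mathbb Z}c_{k,l}\,e^{ilt}.$$
The deconvolved version of $g^k/k!$ is the real-valued function
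$$q_k(t)=c_{k,0}-\frac{2iM^3}{\eps}\sum_{l\neq0}\sgn(l)\,c_{k,l}\,e^{ilt},$$
and our basic statistic is
\begin{equation}\label{eq:Xi1}
\Xi_k(T)=q_k\{Q_M(y)\}\cdot\big(H_\nu(\xi_1,\ldots,\xi_m)\big)_{|\nu|=k}.
\end{equation}
If $\eps$ tends to zero, low degrees are better estimated by the classical statistic
\begin{equation}\label{eq:Xi2}
\Xi_k(T)=(\tau/\sigma)^k\,\big(H_\nu\{\zeta_1(y),\ldots,\zeta_m(y)\}\big)_{|\nu|=k}.
\end{equation}
We consider two settings.
\begin{itemize}
\item[(I)] \emph{Fixed noise.} Here $\eps$ is fixed, $M_0=4$, and $c\le\tau\le\log n$ for a constant $c>0$. We set $\delta=0$ and use \eqref{eq:Xi1} for all $k$.
\item[(II)] \emph{Vanishing ripples.} Here $\eps=n^{-\delta/2}$ with $0<\delta\le\gamma/(2-\gamma)$, $M_0=M$, and $\tau$ stays in a compact subset of $(0,\infty)$. We use \eqref{eq:Xi2} if $(\log n)^k<n^\delta$ and \eqref{eq:Xi1} otherwise.
\end{itemize}

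\subsection{Estimating the coefficients}\label{sec:estimator}

Form $2m^2+1$ disjoint blocks of $\lfloor n/(2m^2+1)\rfloor$ observations. For $a\in\mathbb R^{d_k}$, let $\operatorname{med}_k(a)$ be the median of the block averages of $\langle a,\Xi_k(T_i)\rangle$. Let ${\cal N}$ be a $1/(2K)$-net of the unit sphere of $\mathbb R^m$ with at most $(1+4K)^m$ points. Let ${\cal A}_k$ consist of the standard basis of $\mathbb R^{d_k}$ and the unit vectors $\sqrt{k!}\,v_k(u)$, $u\in{\cal N}$. In \eqref{eq:est} we use a measurable choice of
$$\hat\theta_k\in\operatorname*{argmin}_{\theta\in\Theta_k}\ \max_{a\in{\cal A}_k}\big|\langle a,\theta\rangle-\operatorname{med}_k(a)\big| .$$
This step combines two known devices, the median of means (see Lugosi and Mendelson,~2019) and the projection of noisy answers onto the convex hull of the possible ones (Nikolov et al.,~2016; B{\l}asiok et al.,~2019).

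\section{Theoretical properties}\label{sec:theory}

\subsection{A fixed noise law}

\begin{thm}\label{T:upper}
In setting {\rm(I)}, the estimator \eqref{eq:est} computed from the data \eqref{eq:release} satisfies
$$\sup_{P_X\in{\cal F}_X}{\cal R}(\hat f_Y,f_Y)\le n^{-\min\{1,\,1/(2-2\gamma)\}+o(1)} .$$
\end{thm}

The law of $U$ depends only on $\eps$ and the basis. One release therefore serves all values of $\gamma$ and $\sigma$. The next theorem shows that more elaborate mechanisms do not give a better exponent.

\begin{thm}\label{T:lower}
Let $\alpha_n=o(\log n)$ and $\beta_n\le n^{-1/2}$. For any sequence of $(\alpha_n,\beta_n)$-private mechanisms and any estimators $\hat f_n$ computed from their outputs,
$$\sup_{P_X\in{\cal F}_X}{\cal R}(\hat f_n,f_Y)\ge n^{-\min\{1,\,1/(2-2\gamma)\}+o(1)} .$$
\end{thm}

By \eqref{eq:ab}, this covers the Wiener mechanism and every mechanism that is at least as private. Also, if $\alpha>0$ is fixed and $\beta_n=n^{-c}$ with $c\ge1/2$, a scale $\tau$ of order $\sqrt{\log n}$ makes \eqref{eq:release} $(\alpha,\beta_n)$-private. The two theorems then identify the minimax exponent under this privacy constraint. Some restriction on $\beta_n$ is necessary, because publishing each raw curve with probability $\beta$ is $(0,\beta)$-private.

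Rippled noise is not Gaussian and its coordinates are dependent. Both features are needed.

\begin{prop}\label{P:classical}
Suppose that one fixed kernel $\Pi$ is applied to every curve, and that either
\begin{itemize}
\item[(a)] $\Pi$ adds a continuous Gaussian process and is $(\alpha,\beta)$-private for some $\alpha<\infty$ and $\beta<1$; or
\item[(b)] $\Pi$ passes $\zeta_1(x),\zeta_2(x),\ldots$ through independent channels, and the $\chi^2$-divergence of $\Pi(\cdot\mid x)$ from $\Pi(\cdot\mid0)$ is bounded on ${\cal X}$.
\end{itemize}
Then all estimators satisfy $\sup_{P_X\in{\cal F}_X}{\cal R}(\hat f_n,f_Y)\ge n^{-1/(2-\gamma)+o(1)}$.
\end{prop}

The divergence condition in (b) holds whenever $\Pi$ is at least as private as a Wiener mechanism. For Wiener noise itself, the bound is Theorem~4.3 of Delaigle and Meister~(2019), where the exponent is written as $-\gamma+(\gamma-1)^2/(\gamma-2)$.

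\subsection{Noise laws converging to the Wiener measure}

We now determine how large the perturbation has to be. Recall $r(\gamma,\delta)$ from \eqref{eq:r}.

\begin{thm}\label{T:delta}
Let $0<\delta\le\gamma/(2-\gamma)$ and let $\tau$ stay in a compact subset of $(0,\infty)$. Consider releases $T_i=X_i+\tau U_i$, where the independent noises $U_i$ have a Wiener density $G_n$ with $\|G_n-1\|_\infty\le n^{-\delta/2}$.
\begin{itemize}
\item[(a)] For the noise and the estimator of setting {\rm(II)},
$$\sup_{P_X\in{\cal F}_X}{\cal R}(\hat f_Y,f_Y)\le n^{-r(\gamma,\delta)+o(1)} .$$
\item[(b)] For every such sequence $G_n$ and all estimators $\hat f_n$,
$$\sup_{P_X\in{\cal F}_X}{\cal R}(\hat f_n,f_Y)\ge n^{-r(\gamma,\delta)+o(1)} .$$
\end{itemize}
\end{thm}

The class of admissible noises shrinks as $\delta$ grows, so (b) gives the lower bound $n^{-1/(2-\gamma)+o(1)}$ for all $\delta\ge\gamma/(2-\gamma)$. Hence perturbations of size $n^{-\delta/2}$ can beat the exponent $1/(2-\gamma)$ if and only if $\delta<\gamma/(2-\gamma)$.

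These results concern exponents only. The factors $n^{o(1)}$ in our upper bounds are large, and the estimator uses $\gamma$ and a net of superpolynomial size. We make no claim about performance at moderate sample sizes.

\section{Proofs}\label{sec:proofs}

\subsection{Side results}

Throughout, $n$ is large and $s=1/\gamma-1$. A sequence is \emph{negligible} if it is ${\cal O}(n^{-c})$ for every $c$. Asymptotic statements are uniform in $P_X\in{\cal F}_X$ and in $1\le k\le C\log n/\log\log n$, for any fixed $C$. Put $\kappa_k=k\log\log n/\log n$, so that $(\log n)^k=n^{\kappa_k}$. For each fixed $c>0$,
\begin{equation}\label{eq:orders}
c^k=n^{o(1)},\qquad(\log\log n)^k=n^{o(1)},\qquad k!=n^{\kappa_k+o(1)},\qquad k^k=n^{\kappa_k+o(1)}.
\end{equation}
The last two relations follow from $1\le(\log n)^k/k^k\le(\log n)^k/k!\le(e\log n/k)^k$, since the final expression increases in $k\le\log n$. For $k\le K$ we deduce that
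\begin{equation}\label{eq:dk}
d_k\le(2m)^k/k!=n^{s\kappa_k+o(1)} .
\end{equation}

The first lemma shows that the ripples do not interfere with each other.

\begin{lem}\label{L:res}
Let $M\in{\cal M}$ with $M\ge M_0$, and let $\xi=(Z_{M+1},\ldots,Z_{2M})$. Put $\chi_l(\xi)=E\{e^{ilQ_M(W)}G(W)\mid\xi\}$. Then
\begin{itemize}
\item[(a)] $\chi_0=1$ and $E\{G(W)\mid Z_1,\ldots,Z_{M_0}\}=1$;
\item[(b)] for $0<|l|\le M$, the $L_2$-norm of $\chi_l(\xi)-\frac i2\,\eps M^{-3}\sgn(l)$ is at most $2e^{-\sqrt M/8}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The form $Q_{M'}=Q_{M'}(W)$ changes sign if we negate either $Z_1,\ldots,Z_{M'}$ or $Z_{M'+1},\ldots,Z_{2M'}$. The first operation fixes $\xi$ if $M'\le M$, and the second fixes $\xi$ if $M'\ge4M$. The second also fixes $Z_1,\ldots,Z_{M_0}$ for all $M'\ge M_0$. So every sine in \eqref{eq:S} has conditional mean zero in both cases.

(b) Write the sines in $G$ as exponentials. Then $\chi_l$ is a linear combination of the terms
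$$e(\xi)=E\{\exp(ilQ_M+il'Q_{M'})\mid\xi\},$$
with coefficients whose moduli sum to at most $2$; the constant in $G$ corresponds to $l'=0$. The term with $M'=M$ and $l'=-l$ contributes exactly $\frac i2\eps M^{-3}\sgn(l)$. It suffices to show that every other $e(\xi)$ has $L_2$-norm at most $e^{-\sqrt M/8}$.

Suppose first that $l'=0$ or $M'\le M$. If $M'<M$, then $Q_{M'}$ involves only $Z_1,\ldots,Z_{M/2}$. Hence the variables $Z_j$ with $M/2<j\le M$ enter the phase only through a nonzero integer multiple of $Q_M$. Integrating them out gives
$$|e(\xi)|\le\exp\Big(-\frac{1}{2\sqrt M}\sum_{M/2<j\le M}\xi_j^2\Big),\qquad E|e(\xi)|^2\le(1+2M^{-1/2})^{-M/4}\le e^{-\sqrt M/4},$$
where we used $\log(1+t)\ge t/2$ on $[0,1]$.

Suppose next that $l'\ne0$ and $M'\ge4M$. The pairs $(Z_j,Z_{M'+j})$ with $M'/2<j\le M'$ occur neither in $Q_M$ nor in $\xi$. Since $E\exp(itZ_1Z_2)=(1+t^2)^{-1/2}$, integrating them out gives $|e(\xi)|\le(1+1/\sqrt{M'})^{-M'/4}\le e^{-\sqrt M/8}$.
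\end{proof}

From now on $M$ is as in Section~\ref{sec:read}. It is bounded by a power of $\log n$, and $M\ge m^4\ge(\log n)^4$.

\begin{lem}\label{L:mom}
In setting {\rm(I)} or {\rm(II)}, suppose that $X$ satisfies Assumption~1 and that $b_j=0$ for all $j>M$. Then, uniformly in $k\le K$ and in unit vectors $a\in\mathbb R^{d_k}$, the bias $E\langle a,\Xi_k(T)\rangle-\langle a,\theta_k\rangle$ is negligible, and
$$E\langle a,\Xi_k(T)\rangle^2\le n^{-(\kappa_k-\delta)_++o(1)} .$$
\end{lem}

\begin{proof}
We argue conditionally on $X$. Let $F=\sum_{|\nu|=k}a_\nu H_\nu$, applied to the first $m$ coordinates of its argument. Its Gaussian $L_2$-norm is one.

Suppose that $\kappa_k<\delta$, so that we are in setting (II) and use \eqref{eq:Xi2}. By Lemma~\ref{L:res}(a), $\zeta_1(U),\ldots,\zeta_m(U)$ are independent standard normal variables. Put $\tilde b=\sigma b/\tau$. The identity $EH_\nu(Z+\tilde b)=\tilde b^\nu/\sqrt{\nu!}$ shows that there is no bias. A change of measure, the Cauchy--Schwarz inequality and Gaussian hypercontractivity give
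$$EF^2(Z+\tilde b)\le\{EF^4(Z)\}^{1/2}e^{|\tilde b|^2/2}\le3^ke^{|\tilde b|^2/2} .$$
The claim follows from \eqref{eq:orders}.

Now suppose that $\kappa_k\ge\delta$, so that we use \eqref{eq:Xi1}. Since $\omega\sqrt D\to0$, we have $L\ge1$, and $A=\pi/(2\omega L)$ lies in $[\pi\sqrt D,2\pi\sqrt D]$. The moduli of the Fourier coefficients of $g$ sum to at most $A$. Therefore
\begin{equation}\label{eq:qbound}
|g|\le A,\qquad\sum_l|c_{k,l}|\le\frac{A^k}{k!}\le e^A=n^{o(1)},\qquad|q_k|\le\frac{2M^3A^k}{\eps\,k!}.
\end{equation}
The degree of $g^k$ is at most $2DKL\le K\sqrt D\,M^{1/4}\tau/\sigma\le M$, because $K\sqrt D\,\tau=o\{(\log n)^3\}$.

Under the hypothesis of the lemma, $\xi=(\zeta_{M+1}(U),\ldots,\zeta_{2M}(U))$. This vector is standard normal, since $\chi_0=1$. By \eqref{eq:qbound} and \eqref{eq:orders},
$$E\langle a,\Xi_k(T)\rangle^2\le\frac{4M^6(4\pi^2D)^k}{\eps^2\,(k!)^2}=n^{\delta-\kappa_k+o(1)} .$$

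It remains to bound the bias. We have $Q_M(y)=Q_M(U)+\omega u$, where $u=\sum_{j\le M}b_j\xi_j$, and so
$$E\{e^{ilQ_M(y)}F(\xi)\}=E\{\chi_l(\xi)\,e^{il\omega u}F(\xi)\}.$$
Insert this into the definition of $q_k$ and apply Lemma~\ref{L:res} and the Cauchy--Schwarz inequality. We obtain
$$\Big|E\langle a,\Xi_k(T)\rangle-\frac1{k!}E\{g(\omega u)^kF(\xi)\}\Big|\le4M^3\eps^{-1}e^Ae^{-\sqrt M/8},$$
which is negligible.

If $|u|\le\sqrt D$, then $|L\omega u|\le1/2$ and $u=(\omega L)^{-1}\arcsin\{\sin(L\omega u)\}$. Thus $|g(\omega u)-u|\le A4^{-D}$ and $|g(\omega u)^k-u^k|\le kA^k4^{-D}$. The variable $u$ is centred normal with variance at most $R^2$. Hence $P(|u|>\sqrt D)\le2e^{-D/(2R^2)}$ and $(Eu^{4k})^{1/4}\le(4kR^2)^{k/2}\le A^k$. By H\"older's inequality,
$$\frac1{k!}\big[E\{g(\omega u)^k-u^k\}^2\big]^{1/2}\le e^A\Big[K4^{-D}+2\big\{2e^{-D/(2R^2)}\big\}^{1/4}\Big],$$
which is negligible too. Finally, Gaussian integration by parts gives $E\{u^kH_\nu(\xi_1,\ldots,\xi_m)\}/k!=b^\nu/\sqrt{\nu!}$ for $|\nu|=k$. Averaging over $X$ and using \eqref{eq:coef} completes the proof.
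\end{proof}

All our lower bounds use one family of hypotheses, a discrete version of that in Delaigle and Meister~(2019). Fix $\kappa>0$ and put
$$k=\lfloor\kappa\log n/\log\log n\rfloor,\qquad m_*=\big\lfloor(\log n/\log\log n)^{1/\gamma}\big\rfloor .$$
For a $k$-element set ${\cal K}\subseteq\{1,\ldots,m_*\}$ and signs $e\in\{-1,1\}^{\cal K}$, the curve
$$x_{{\cal K},e}(t)=\frac{C_1}{\sqrt k}\sum_{j\in{\cal K}}e_j\int_0^t\varphi_j$$
belongs to ${\cal X}$. Let $P_{\cal K}^\pm$ be the uniform law on those $x_{{\cal K},e}$ for which $\prod_je_j=\pm1$. For a kernel $\Pi$, write $\Pi_0=\Pi(\cdot\mid0)$ and $\Pi_{\cal K}^\pm=\int\Pi(\cdot\mid x)\,dP^\pm_{\cal K}(x)$.

\begin{lem}\label{L:ass}
Let $I_n=n^{-\lambda+o(1)}$, where $\lambda\ge0$ and $s\kappa\le(1-\lambda)/2$. Suppose that, for every ${\cal K}$ and every kernel $\Pi$ used by a mechanism, there are probability measures $\tilde\Pi^\pm_{\cal K}\ll\Pi_0$, depending measurably on the past outputs, such that
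$$\operatorname{TV}(\tilde\Pi_{\cal K}^\pm,\Pi_{\cal K}^\pm)\le\sqrt{I_n/n},\qquad\int\Big(\frac{d\tilde\Pi^+_{\cal K}}{d\Pi_0}-\frac{d\tilde\Pi^-_{\cal K}}{d\Pi_0}\Big)^2d\Pi_0\le I_n .$$
Then all estimators, including randomised ones, satisfy
$$\sup_{P_X\in{\cal F}_X}{\cal R}(\hat f_n,f_Y)\ge n^{(s-1)\kappa-1+\lambda+o(1)} .$$
\end{lem}

\begin{proof}
Let $p=(nI_n)^{-1/2}/8$ and
$$\eta=\min\big\{1/2,\ C_2^{1/2}C_1^{-2}\exp(-C_3m_*^\gamma/2)\big\}=n^{o(1)} .$$
Choose $J=\min\{\binom{m_*}{k},\lfloor\eta/p\rfloor\}$ distinct sets ${\cal K}$. We have $\binom{m_*}k\ge(m_*/k)^k=n^{s\kappa+o(1)}$ and $\eta/p=n^{(1-\lambda)/2+o(1)}$, so $J\ge n^{s\kappa+o(1)}$. For $\vartheta\in\{-1,1\}^J$, let $P_\vartheta$ put mass $1-Jp$ on the zero curve and weight $p$ on each $P_{\cal K}^{\vartheta_{\cal K}}$.

Under $P_\vartheta$, the sum in Assumption~2 vanishes for $m\ge m_*$. For $m<m_*$ it is at most $(E\|X'\|_2^2)^2\le\eta^2C_1^4\le C_2\exp(-C_3m_*^\gamma)$. Hence $P_\vartheta\in{\cal F}_X$. If $\nu$ is the indicator vector of ${\cal K}$, then $b^\nu$ vanishes on the curves attached to all other sets. By \eqref{eq:coef},
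\begin{equation}\label{eq:sep}
\theta_\nu=\vartheta_{\cal K}\,p\,(R/\sqrt k)^k .
\end{equation}

Consider two vectors $\vartheta$ that differ only at ${\cal K}$. Given the past, the law of an output is $(1-Jp)\Pi_0+p\sum_{{\cal K}'}\Pi_{{\cal K}'}^{\vartheta_{{\cal K}'}}$. At every step, replace the single component $\Pi_{\cal K}^\pm$ by $\tilde\Pi_{\cal K}^\pm$. This moves each of the two joint laws by at most $np\sqrt{I_n/n}=1/8$ in total variation. The two modified conditional laws differ by $p(\tilde\Pi_{\cal K}^+-\tilde\Pi_{\cal K}^-)$, and both are at least $\Pi_0/2$. Their $\chi^2$-divergence, and hence their Kullback--Leibler divergence, is at most $2p^2I_n$. By the chain rule and Pinsker's inequality, the modified joint laws are within $(np^2I_n)^{1/2}=1/8$ of each other. The original joint laws are therefore within $3/8$.

By Bessel's inequality, \eqref{eq:sep} and Assouad's lemma (Tsybakov,~2009, Theorem~2.12), the maximal risk is at least $Jp^2(R^2/k)^k/4$. Now use \eqref{eq:orders}.
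\end{proof}

\subsection{Proof of Theorem~\ref{T:priv}}

Let $h\in C^2([0,1])$ satisfy $h(0)=0$ and $\|h'\|_2=1$. For a Borel set $B$, put $\psi(t)=P(U+th\in B)$. All these shifted laws are equivalent to the Wiener measure, so we may assume that $0<\psi<1$. Let $I=\Phi'\circ\Phi^{-1}$. This function is concave, symmetric about $1/2$, and zero at $0$. It suffices to prove that
\begin{equation}\label{eq:ode}
|\psi'(t)|\le(1+\eps)\,I\{\psi(t)\},
\end{equation}
because $\Phi^{-1}\circ\psi$ is then $(1+\eps)$-Lipschitz, and \eqref{eq:priv} follows by translation and scaling. For $\eps=0$ this is a familiar argument; see e.g.~Salman et al.~(2019).

Put $N_0=\int h'\,dW$. The derivative of $Q_M$ at $W$ in the direction $h$ is $M^{-1/4}N_M$, where
$$N_M=\sum_{j\le M}\{\zeta_j(h)Z_{M+j}+\zeta_{M+j}(h)Z_j\}$$
is centred normal with variance at most one. Since $\sum_{l\le M}l\le5M^2/8$, we obtain
\begin{equation}\label{eq:dS}
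|\partial_hS(W)|\le\frac58\sum_{M\in{\cal M}}M^{-1}|N_M|,\qquad\frac58\sum_{M\in{\cal M}}M^{-1}=\frac5{24}.
\end{equation}
The Cameron--Martin formula gives $\psi(t)=E\{1_B(W)G(W-th)\exp(tN_0-t^2/2)\}$. By \eqref{eq:dS} we may differentiate under the expectation. Shifting back, with $B_t=B-th$, we find
$$\psi'(t)=E\{1_{B_t}(W)\Psi\},\qquad\Psi=N_0+\eps N_0S(W)-\eps\,\partial_hS(W).$$
Taking for $B$ the whole space shows that $E\Psi=0$. Hence $|\psi'(t)|=|E\{1_{B'}(W)\Psi\}|$, where $B'$ is whichever of $B_t$ and its complement has Wiener measure $w\le1/2$.

For a centred normal variable $N$ with variance at most one, rearrangement gives $|E\{1_{B'}(W)N\}|\le I(w)$ and $E\{1_{B'}(W)|N|\}\le2I(w/2)\le2I(w)$. Therefore
$$|\psi'(t)|\le\Big(1+\frac{2\eps}{15}+\frac{5\eps}{12}\Big)I(w)=\Big(1+\frac{11\eps}{20}\Big)I(w).$$
Since $G\ge1-\eps/15$, both $\psi(t)$ and $1-\psi(t)$ are at least $(1-\eps/15)w$. By symmetry and concavity, $I\{\psi(t)\}\ge(1-\eps/15)I(w)$. Finally $1+11\eps/20\le(1+\eps)(1-\eps/15)$ for $\eps\le1$, which proves \eqref{eq:ode}.\hfill$\square$

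\subsection{Proof of Theorems~\ref{T:upper} and~\ref{T:delta}(a)}

By \eqref{eq:orders}, $\sum_{k>K}R^{2k}/k!\le e^{R^2}R^{2K}/K!=n^{-1+o(1)}$. Also $r(\gamma,\delta)\le1$ and $K=n^{o(1)}$. In view of \eqref{eq:risk}, it suffices to show that, uniformly in $k\le K$,
\begin{equation}\label{eq:goal}
E|\Delta_k|^2\le n^{-r(\gamma,\delta)+o(1)},\qquad\text{where }\Delta_k=\hat\theta_k-\theta_k .
\end{equation}
We always have $|\Delta_k|^2\le4R^{2k}/k!\le4e^{R^2}$, so events of negligible probability can be ignored.

First we replace $X$ by $X^{[M]}(t)=\sum_{j\le M}\zeta_j(X)\int_0^t\varphi_j$, which lies in ${\cal X}$ and has the same $\theta_k$. By \eqref{eq:priv}, the total variation distance between the laws of $x+\tau U$ and $\tilde x+\tau U$ is at most $\|x'-\tilde x'\|_2/\tau$. Assumption~2 gives $E\zeta_{j+1}^2(X)\le C_2^{1/2}\exp(-C_3j^\gamma/2)$. So the replacement moves the law of the whole sample by at most
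$$\frac n\tau\Big\{C_2^{1/2}\sum_{j\ge M}\exp(-C_3j^\gamma/2)\Big\}^{1/2}$$
in total variation. This is negligible, because $M^\gamma\ge(2\log n/C_3)^4$. We may therefore assume that Lemma~\ref{L:mom} applies.

By that lemma and Chebyshev's inequality, there are numbers
$$t_k=n^{-\{1+(\kappa_k-\delta)_+\}/2+o(1)}$$
such that, for each unit vector $a$, each block average is within $t_k$ of $\langle a,\theta_k\rangle$ with probability at least $3/4$. Hoeffding's inequality gives
$$P\{|\operatorname{med}_k(a)-\langle a,\theta_k\rangle|>t_k\}\le e^{-m^2/4}.$$
Since $\#{\cal A}_k\le2(1+4K)^m$ and $m\ge\log n$, the union of these events over $a\in{\cal A}_k$ has negligible probability. Outside it, the definition of $\hat\theta_k$ and the fact that $\theta_k\in\Theta_k$ give $\max_{a\in{\cal A}_k}|\langle a,\Delta_k\rangle|\le2t_k$. We use this in two ways.

Taking $a$ in the standard basis and using \eqref{eq:dk}, we get
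\begin{equation}\label{eq:e1}
|\Delta_k|^2\le4d_kt_k^2\le n^{e_1(\kappa_k)+o(1)},\qquad e_1(\kappa)=s\kappa-1-(\kappa-\delta)_+ .
\end{equation}

Next, $u\mapsto\langle\Delta_k,v_k(u)\rangle$ is a homogeneous polynomial of degree $k$. By Kellogg's~(1928) inequality, the norm of its gradient on the unit ball is at most $k$ times its maximal modulus there. That maximum is therefore at most twice the maximal modulus on ${\cal N}$. Since $\hat\theta_k$ and $\theta_k$ both lie in $\Theta_k$,
\begin{equation}\label{eq:e2}
|\Delta_k|^2=\langle\Delta_k,\hat\theta_k\rangle-\langle\Delta_k,\theta_k\rangle\le2R^k\sup_{|u|=1}|\langle\Delta_k,v_k(u)\rangle|\le\frac{8R^kt_k}{\sqrt{k!}}=n^{e_2(\kappa_k)+o(1)},
\end{equation}
where $e_2(\kappa)=-\{1+\kappa+(\kappa-\delta)_+\}/2$.

Put $\kappa^*=(1-\delta)/(2s)$. The condition $\delta\le\gamma/(2-\gamma)=1/(1+2s)$ means that $\kappa^*\ge\delta$, and
\begin{equation}\label{eq:values}
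e_1(\delta)=s\delta-1,\qquad e_1(\kappa^*)=e_2(\kappa^*)=-\frac{1-\delta}{2-2\gamma}.
\end{equation}
The function $e_1$ increases on $[0,\delta]$ and is affine on $[\delta,\kappa^*]$, so its maximum on $[0,\kappa^*]$ is $-r(\gamma,\delta)$. The function $e_2$ decreases. Using \eqref{eq:e1} when $\kappa_k\le\kappa^*$ and \eqref{eq:e2} otherwise proves \eqref{eq:goal}.\hfill$\square$

\subsection{Proof of Theorem~\ref{T:lower}}

Averaging the privacy inequality shows that $\Pi_{\cal K}^\pm(B)\le e^{\alpha_n}\Pi_0(B)+\beta_n$ for all $B$. So the positive part of $\Pi_{\cal K}^\pm-e^{\alpha_n}\Pi_0$ has mass $c^\pm\le\beta_n$. The probability measures
$$\tilde\Pi_{\cal K}^\pm=\min(\Pi_{\cal K}^\pm,e^{\alpha_n}\Pi_0)+c^\pm\Pi_0$$
are within $\beta_n\le n^{-1/2}$ of $\Pi_{\cal K}^\pm$ in total variation, and their $\Pi_0$-densities lie in $[0,e^{\alpha_n}+1]$. Hence Lemma~\ref{L:ass} applies with $I_n=(e^{\alpha_n}+1)^2$, $\lambda=0$ and any $\kappa\in(0,1/(2s)]$. The resulting exponent $(s-1)\kappa-1$ tends to $-1$ as $\kappa\downarrow0$, and equals $-1/(2-2\gamma)$ at $\kappa=1/(2s)$.\hfill$\square$

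\subsection{Proof of Theorem~\ref{T:delta}(b)}

Divide the outputs by $\tau$ and put $\rho=C_1/\tau$. For $x=x_{{\cal K},e}$, the output has Wiener density ${\cal L}_x(W)\,G_n(W-x/\tau)$, where
$${\cal L}_x(W)=\exp\Big(\frac{\rho}{\sqrt k}\sum_{j\in{\cal K}}e_jZ_j-\frac{\rho^2}2\Big),\qquad E{\cal L}_x^2(W)=e^{\rho^2}.$$
Summing over the signs gives
$$\int{\cal L}_x(W)\,d(P_{\cal K}^+-P_{\cal K}^-)(x)=2e^{-\rho^2/2}\prod_{j\in{\cal K}}\sinh(\rho Z_j/\sqrt k),$$
whose $L_2$-norm is $2\{\sinh(\rho^2/k)\}^{k/2}$. Inserting the factors $G_n(W-x/\tau)$ changes this integral by at most $2n^{-\delta/2}e^{\rho^2/2}$ in $L_2$. Moreover, $\Pi_0$ has Wiener density $G_n\ge1/2$. Thus Lemma~\ref{L:ass} applies with $\tilde\Pi^\pm_{\cal K}=\Pi^\pm_{\cal K}$ and
$$I_n=8\big[\{\sinh(\rho^2/k)\}^{k/2}+n^{-\delta/2}e^{\rho^2/2}\big]^2=n^{-\min(\kappa,\delta)+o(1)} .$$
For $\kappa\in[\delta,\kappa^*]$ we have $\lambda=\delta$ and $s\kappa\le(1-\delta)/2$, and the lower bound is $n^{e_1(\kappa)+o(1)}$. Take $\kappa=\delta$ and $\kappa=\kappa^*$, and use \eqref{eq:values}.\hfill$\square$

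\subsection{Proof of Proposition~\ref{P:classical}}

(a) We may assume that the Gaussian noise $N$ is centred. Let $\ell$ be a continuous linear functional on $C([0,1])$. Apply the privacy inequality for the pair $(x,0)$ to half-spaces defined by $\ell$. Since $\beta<1$, this gives $|\ell(x)|\le c\{\var\ell(N)\}^{1/2}$ for all $x\in{\cal X}$, with a finite $c=c(\alpha,\beta)>0$. The set ${\cal X}$ is dense in the Cameron--Martin ball of radius $C_1$, so $\sup_{x\in{\cal X}}|\ell(x)|=C_1\{\var\ell(W)\}^{1/2}$. Hence the quadratic form $\var\ell(N)-\tau^2\var\ell(W)$ is nonnegative for $\tau=C_1/c$.

A nonnegative quadratic form dominated by the covariance of a Radon Gaussian measure is itself such a covariance (Bogachev,~1998, Section~3.3). So $N$ has the law of $\tau W+N'$, with $N'$ independent of $W$, and the outputs can be simulated from Wiener-corrupted data. The claim follows from Theorem~\ref{T:delta}(b), whose proof covers randomised estimators, with $G_n=1$ and $\delta=\gamma/(2-\gamma)$.

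(b) Let $C>0$ bound the $\chi^2$-divergences. Let ${\cal L}_j^\pm$ be the likelihood ratio of the $j$th channel at the input $\pm C_1/\sqrt k$ against the input $0$. Let $w_j$ be the larger of the variances of ${\cal L}_j^+$ and ${\cal L}_j^-$ under $\Pi_0$. Choosing the signs $e_j$ that attain these maxima gives $\prod_{j\in{\cal K}}(1+w_j)\le1+C$, and so $\sum_{j\in{\cal K}}w_j\le C$. The $\Pi_0$-density of $\Pi_{\cal K}^+-\Pi_{\cal K}^-$ is $2\prod_{j\in{\cal K}}\{({\cal L}_j^+-{\cal L}_j^-)/2\}$. By independence and the inequality of arithmetic and geometric means, its squared $L_2(\Pi_0)$-norm is at most
$$4\prod_{j\in{\cal K}}w_j\le4(C/k)^k=n^{-\kappa+o(1)} .$$
Lemma~\ref{L:ass} with $\lambda=\kappa=\gamma/(2-\gamma)$ gives the exponent $s\kappa-1=-1/(2-\gamma)$.\hfill$\square$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
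\item B{\l}asiok, J., Bun, M., Nikolov, A. and Steinke, T. (2019). Towards instance-optimal private query release. \emph{Proc. SODA}. arXiv:1811.03763.
\item Bogachev, V.I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Butucea, C., Dubois, A., Kroll, M. and Saumard, A. (2020). Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. \emph{Bernoulli} {\bf 26}. arXiv:1903.01927.
\item Dabo-Niang, S. (2004). Density estimation by orthogonal series in an infinite dimensional space: application to processes of diffusion type I. \emph{J. Nonparametr. Stat.} {\bf 16}.
\item Delaigle, A. and Meister, A. (2019). Nonparametric density estimation for intentionally corrupted functional data. arXiv:1912.07879.
\item Dong, J., Roth, A. and Su, W.J. (2022). Gaussian differential privacy. \emph{J. R. Stat. Soc. B} {\bf 84}. arXiv:1905.02383.
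\item Duchi, J.C., Jordan, M.I. and Wainwright, M.J. (2018). Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.} {\bf 113}. arXiv:1604.02390.
\item Farokhi, F. (2020). Deconvoluting kernel density estimation and regression for locally differentially private data. arXiv:2008.12466.
\item Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. \emph{J. Mach. Learn. Res.} {\bf 14}. arXiv:1203.2570.
\item Kellogg, O.D. (1928). On bounded polynomials in several variables. \emph{Math. Z.} {\bf 27}.
\item Lin, H. and Reimherr, M. (2023). Pure differential privacy for functional summaries with a Laplace-like process. arXiv:2309.00125.
\item Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} {\bf 19}.
\item Mirshani, A., Reimherr, M. and Slavkovi\'c, A. (2019). Formal privacy for functional data with Gaussian perturbations. \emph{Proc. ICML}. arXiv:1711.06660.
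\item Nikolov, A., Talwar, K. and Zhang, L. (2016). The geometry of differential privacy: the small database and approximate cases. \emph{SIAM J. Comput.} {\bf 45}.
\item Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{Adv. Neural Inf. Process. Syst.} {\bf 20}.
\item Salman, H. et al. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. \emph{Adv. Neural Inf. Process. Syst.} {\bf 32}.
\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wei, Y., Bienstock, A. and Polychroniadou, A. (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
\item Xiong, Y., Ju, N.P. and Rao, V. (2026). Statistical properties of nonparametric MLE under Laplace noise. arXiv:2608.25997.
\item Xue, G., Lin, Z. and Yu, Y. (2024). Optimal estimation in private distributed functional data analysis. arXiv:2412.06582.
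\end{list}}

\end{document}
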